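# The Price of Limited Memory in Generic Quasi-Newton Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a generic acceleration scheme can gain from curvature when it stores only $l$ vectors and solves its proximal sub-problems with a linearly convergent method. On quadratic objectives with $r$ flat directions, whose Moreau-Yosida regularization has condition number $Q$, the optimal total inner work is $\min\{\sqrt Q,\ r+r^2/l\}$ up to logarithmic factors. In particular, (i) the lower bound covers QuickeNing, Catalyst and every other scheme that combines its stored vectors linearly; (ii) it allows arbitrary warm starts and adaptively chosen accuracies; (iii) it is attained by a deterministic algorithm without line search. With exact sub-problems, three vectors would do as well as a full memory. Once accuracy has to be paid for, a constant memory cannot improve on Catalyst beyond logarithmic factors as soon as $r\ge Q^{1/4}$.

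## 1 Introduction

Many estimators in machine learning solve a problem of the form

$$\min_{x\in\mathbb R^d}\big\{f(x)\triangleq f_0(x)+\psi(x)\big\},\tag{1}$$

with a smooth loss $f_0$, a regularizer $\psi$, and $f$ being $\mu$-strongly convex. A generic acceleration scheme hands a sequence of better conditioned objectives $f+\frac\kappa2\|\cdot-x\|^2$ to a method $\mathcal M$, of which only a linear rate $\tau_{\mathcal M}$ is known. Let $Q=1+\kappa/\mu$. Catalyst [10] divides the error by a constant with $O(\sqrt Q)$ sub-problems. QuickeNing [9] uses L-BFGS steps instead of extrapolation and is often faster in practice. Yet its guarantee is of order $Q$ whatever the memory, and the longer version [11] asks whether such rates can be improved.

We ask a question about the design itself: *what is the memory worth, in iterations of $\mathcal M$?* Consider a case that favors curvature learning, where $f$ is quadratic and has only $r$ curvatures below $\kappa$. If sub-problems were solved exactly and at unit cost, memory would be worth almost nothing, since conjugate gradients need $O(r\log Q)$ steps and three vectors [1]. However, each digit of accuracy costs about $1/\tau_{\mathcal M}$ inner iterations. Our main contribution is to show that the best global complexity with $l$ vectors is

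$$\tilde\Theta\Big(\frac1{\tau_{\mathcal M}}\min\Big\{\sqrt Q,\ r+\frac{r^2}{l}\Big\}\Big).$$

To our knowledge, the best lower bound previously available in this model was the classical $\min\{\sqrt Q,r\}$ [15].

The closest work concerns finite precision. Greenbaum [6] bounds the error of conjugate gradients through polynomials that are small on tiny intervals around the eigenvalues. Musco, Musco and Sidford [14] show that such polynomials may need degree $\Omega(Q^{1/5})$ even with few eigenvalues. They stress that this limits a proof technique and is not a lower bound for algorithms. Their geometric spectra, and the potential theory in [7], inspired our hard problem. Knyazev and Lashuk [8] slow down conjugate gradients with perturbations orthogonal to past directions, an idea that we use inside each eigenspace. None of these lower bounds lets an algorithm buy extra accuracy at selected steps, although varying the accuracy is known to be useful [5, 18]. Handling this freedom is our main technical step.

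Memory-query lower bounds for general algorithms [2, 12, 13] rely on nonsmooth objectives and do not apply to quadratics. On the algorithmic side, explicit superlinear rates for BFGS use a full memory [17]. Block Krylov solvers use blocks of vectors to shorten the Krylov sequence [4], which lowers the required precision when the block is random and the eigenvalues are separated [16]. We revisit this principle with a block built deterministically from past gradients, and we need no separation.

## 2 The Moreau-Yosida Regularization and Limited-Memory Schemes

For a fixed $\kappa>0$, let

$$F(x)=\min_z\Big\{h_x(z)\triangleq f(z)+\frac\kappa2\|z-x\|^2\Big\},$$

and let $p(x)$ be the minimizer. From now on, $f$ is quadratic with minimizer $x^*$ and $f(x^*)=0$. A direct computation gives the following identities.

**Proposition 1 (The regularization of a quadratic).** *With $A=I-\kappa(\nabla^2f+\kappa I)^{-1}$,*

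1. *$x-p(x)=A(x-x^*)$ and $F(x)=\frac\kappa2(x-x^*)^TA(x-x^*)$;*
2. *$h_x(z)-F(x)=\frac\kappa2(z-p(x))^T(I-A)^{-1}(z-p(x))$.*

Let $Q\ge10$ and $q=1/Q$. The class $\mathcal P(r,Q)$ contains the problems, in any dimension, for which $A$ has its spectrum in $[q,1-q]$ and at most $r$ eigenvalues below $1/2$. These eigenvalues correspond to the curvatures of $f$ below $\kappa$. The upper limit $1-q$ only serves to simplify logarithms. Throughout, $c$ and $C$ denote positive absolute constants.

**The cost of a sub-problem.** A *call* with center $x$, warm start $w$ and $b\ge1$ *digits* returns any $z$ such that

$$h_x(z)-F(x)\le e^{-2b}\big(h_x(w)-F(x)\big).\tag{2}$$

This is what the assumption on $\mathcal M$ in [9, Proposition 2] guarantees after a number of iterations of order $b/\tau_{\mathcal M}$. We thus measure a run of $T$ calls by its total work $B=b_1+\dots+b_T$.

**Schemes with memory $l$.** A scheme starts from $x_0$ and maintains subspaces $V_k$ of dimension at most $l$, with $V_0=\{0\}$. At step $k$, it chooses $x_k,w_k\in x_0+V_{k-1}$ and $b_k$, receives $z_k$, and keeps a subspace

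$$V_k\subset V_{k-1}+\operatorname{span}(z_k-w_k).$$

Its output $\hat x$ lies in $x_0+V_T$. Scalar computations are free and exact. QuickeNing with $l$ pairs has memory $2l+2$, and Catalyst has memory $2$. Conjugate gradients, Anderson acceleration and L-BFGS with any scaling, skipping or line-search rule also fit the definition.

Let $B^*(r,l,Q)$ be the least work with which such a scheme guarantees $F(\hat x)\le F(x_0)/10$ on $\mathcal P(r,Q)$, for all answers satisfying (2).

**Theorem 2 (Optimal global complexity).** *For $r\ge1$, $l\ge4$ and $E=\min\{\sqrt Q,\ r+r^2/l\}$,*

$$\frac{c\,E}{\log^2Q}\le B^*(r,l,Q)\le C\,E\log^2Q .$$

## 3 The Checkpoint Algorithm and its Convergence Analysis

The algorithm stores $J$ normalized gradients, which we call checkpoints. Each stands for a Krylov space of dimension about $r/J$ that is never stored. We work with $A_s=I-(I-A)^s$, which satisfies $A\preceq A_s\preceq I$, and with the parameters

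$$D=3\Big\lceil\frac{r+1}J\Big\rceil,\qquad m=2D+1,\qquad\gamma=Q^{-12D},\qquad\eta=\gamma^5 .$$

**Algorithm 1** Procedure Estimate

**input** Point $x$.

1. Starting from $y=x$, replace $y$ by the answer to a call with center and warm start $y$ and $\log(2s\sqrt Q/\eta)$ digits. Do this $s$ times.

**output** $x-y$.

**Algorithm 2** The Checkpoint meta-algorithm

**input** $x_0$, $r$, $Q$, $J$, $s$.

Set $x=x_0$ and $g=\mathsf{Estimate}(x)$, and return $x$ if $g=0$. Below, $\mathsf{Product}(y)$ means $\mathsf{Estimate}(x+ty)/t$ with $t=\|g\|/(\eta\|y\|)$, and $\mathsf{Product}(0)=0$.

**for** $j=1,\dots,J$ **do**

1. Store $v_j=g/\|g\|$ and set $y=v_j$. For $i=1,\dots,2m$, set $y\leftarrow\mathsf{Product}(y)$ and record $v_k^Ty$ as an estimate of $v_k^TA_s^iv_j$, for all $k\le j$.
2. Let $W$ denote the matrix with columns $A_s^iv_k$, for $1\le i\le m$ and $k\le j$. Solve $(W^TW+\gamma^2I)a=W^Tv_j$ with the recorded estimates in place of the exact entries. Call the solution $\hat a$.
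3. Set $y=0$. For $i=m,\dots,1$, set $y\leftarrow\mathsf{Product}(y)+\sum_k\hat a_{ik}v_k$.
4. Set $x\leftarrow x-\|g\|y$ and $g^+=\mathsf{Estimate}(x)$. If $\|g^+\|\le q^2\|g\|$, **return** $x$. Otherwise set $g\leftarrow g^+$.

**end for**

**Why few checkpoints suffice.** An unsuccessful stage leaves a gradient nearly orthogonal to the Krylov spaces of all stored checkpoints. Each such stage therefore uses up $D/3$ new flat directions, and there are only $r$ of them.

**Proposition 3 (Complexity analysis of Algorithm 2).** *Let $1\le J\le r\le Q$. Assume that the spectrum of $A$ lies in $[q,1-q]$, and that all but $r$ eigenvalues of $A_s$ lie within $q^5$ of some number $\bar\lambda$. Then Algorithm 2 has memory $J+3$ and returns $x$ with $F(x)\le qF(x_0)$. It makes $O(rs)$ calls, each with $O((r/J)\log Q+\log s)$ digits.*

*Proof.* Besides the checkpoints, we store $x-x_0$ and one working vector for each of the two algorithms. Let $n=Jm$, so that $n\le19r\le Q^3$. There are at most $1+3n$ uses of Estimate. It remains to prove that the algorithm returns a good point.

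*Accuracy of the procedures.* Put $\eta_0=\eta/(2s)$. By Proposition 1, each call in Algorithm 1 has error at most $\eta_0\|A(y-x^*)\|$. It therefore multiplies $\|A(y-x^*)\|$ by at most $1+\eta_0$. Summing the errors gives

$$\|\mathsf{Estimate}(x)-A_s(x-x^*)\|\le\big((1+\eta_0)^s-1\big)\|A(x-x^*)\|\le\eta\|A_s(x-x^*)\|.$$

The choice of $t$ then gives $\|\mathsf{Product}(y)-A_sy\|\le3\eta\|y\|$.

*Accuracy of a stage.* Each recorded number has error at most $(1+3\eta)^{2m}-1\le12m\eta$. Hence $W^TW$ and $W^Tv_j$ are known within $\delta=12n^2\eta$ in norm.

The exact solution $a$ minimizes $\|v_j-Wa\|^2+\gamma^2\|a\|^2$. With $e=v_j-Wa$, this gives $\|e\|\le1$, $\|a\|\le1/\gamma$ and $W^Te=\gamma^2a$. Since $\delta\le\gamma^2/2$, we get $\|\hat a-a\|\le4\delta/\gamma^3\le1/\gamma$. Step 3 computes $\sum\hat a_{ik}A_s^{i-1}v_k$ within $12m\eta\sqrt n\|\hat a\|\le2\delta/\gamma$. As $\|W\|\le\sqrt n$,

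$$\Big\|\frac{g^+}{\|g\|}-e\Big\|\le4\eta+\frac{4\sqrt n\,\delta}{\gamma^3}+\frac{2\delta}\gamma\le96n^{5/2}\gamma^2\le\frac\gamma{\sqrt n}.\tag{3}$$

Thus $\|g^+\|\le(1+\gamma)\|g\|$ and $\|W^Tg^+\|\le2\gamma\|g\|$. If the algorithm returns, then $\|A_s(x-x^*)\|\le2q^2\|A_s(x_0-x^*)\|$, and so $F(x)\le4q^2F(x_0)\le qF(x_0)$.

Suppose instead that all $J$ stages fail. Then

$$|v_j^TA_s^iv_k|\le2\gamma Q^2\qquad(k<j\le J,\ 1\le i\le m).\tag{4}$$

*A failed stage has a long Lanczos sequence.* Run the exact Lanczos process from $v_j$ in the inner product $\langle u,u'\rangle=u^TA_su'$, whose norm we write $|\cdot|$. It produces orthonormal vectors with

$$A_su_i=\beta_{i-1}u_{i-1}+\alpha_iu_i+\beta_iu_{i+1}.$$

Its $i\times i$ tridiagonal matrix $H_i$ has spectrum in $[q,1]$. The polynomial $\chi(\lambda)=\det(I-\lambda H_i^{-1})$ satisfies $\chi(0)=1$ and $\chi(A_s)u_1=\pm\beta_i(H_i^{-1})_{i1}u_{i+1}$. Hence $\|\chi(A_s)v_j\|\le\beta_iQ^{3/2}$, and the coefficients of $\chi$ have $\ell_1$-norm at most $(1+Q)^i$.

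If $\beta_i\le q^4$ for some $i\le D$, comparing $a$ with these coefficients gives $\|e\|\le q^2/3+\gamma Q^{2D}$. By (3), stage $j$ would then succeed. So $\beta_1,\dots,\beta_D>q^4$. By the recurrence, each of $u_1,\dots,u_{D+1}$ is a polynomial in $A_s$ applied to $v_j$, with degree at most $D$ and coefficients of $\ell_1$-norm at most $\sqrt Q(3Q^4)^D\le Q^{5D}$.

*Counting directions.* By (4), the Gram matrix of the $J(D+1)$ Lanczos vectors of all stages is within $2n\gamma Q^{10D+2}\le1/2$ of the identity. Let $u$ be a combination of those with indices $i=1,4,\dots,D-2$. In each stage, the coefficient of $u_{i+1}$ in $(A_s-\bar\lambda I)u$ is $\beta_i$ times that of $u_i$ in $u$. Therefore $|(A_s-\bar\lambda I)u|\ge q^4|u|/\sqrt3$ on a subspace of dimension $JD/3>r$. By the min-max principle, this contradicts the assumption on $A_s$. ∎

## 4 The Lower Bound and its Analysis

The next result holds run by run. The choices of the scheme may be random, and may even depend on $A$ and $x^*$.

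**Proposition 4 (Trade-off between calls, digits and memory).** *Let $r\ge1000\,l$, $Q\ge15r^2$, $S=\log(Q/(2r^2))$ and $1\le\alpha\le S/2$. There are a problem in $\mathcal P(r,Q)$ of dimension at most $r$, a point $x_0$, and a rule for answering calls within (2), such that every run with memory $l$ and $F(\hat x)\le F(x_0)/10$ satisfies*

$$\alpha e^{-\alpha}\,T+\frac{\alpha^2l}{rS}\,(B+T\log Q)\ \ge\ c\,r.\tag{5}$$

Half of the dimensions carry very small eigenvalues. A residual polynomial that damps them must be large on the rest of the spectral interval, unless its degree is high. The other half carry about $r/l$ multiple eigenvalues, at which the polynomial must be small again. We show that the total depth of these dips is at most of the order of the work.

**The hard problem.** Let $n=\lfloor r/2\rfloor$ and $\Lambda=r^2/Q$. The simple eigenvalues of $A$ are

$$\theta_i=\Lambda\sin^2\frac{(2i-1)\pi}{4n}\in[q,\Lambda),\qquad i=1,\dots,n.$$

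For a polynomial $\chi$ of degree at most $n/4$, Bernstein's inequality applied to $t\mapsto\chi(\Lambda\sin^2(t/2))$ gives $(1-\pi/8)\max_{[0,\Lambda]}|\chi|\le\max_i|\chi(\theta_i)|$. By the Hahn-Banach theorem, there is a probability vector $\nu$ such that

$$|\chi(0)|\le\tfrac53\sum_i\nu_i|\chi(\theta_i)|\qquad\text{whenever }\deg\chi\le n/4.\tag{6}$$

Let $R=\lfloor r/(2l+4)\rfloor\ge r/(7l)$ and $\lambda_j=\Lambda e^{jS/R}$. The other eigenvalues are $\lambda_1,\dots,\lambda_R=1/2$, each with multiplicity $l+2$ and eigenprojector $P_j$. They are at least $q$ apart.

Put $a=\alpha/S\le1/2$. Let $\omega$ be the probability measure on $[\Lambda,1/2]$ with density proportional to $\lambda^{-a-1}$, and let $m_j=\omega([\lambda_{j-1},\lambda_j])$. Integration gives

$$q\le\alpha e^{-\alpha}/R\le m_j\le2\alpha/R.\tag{7}$$

The vector $d_0=x_0-x^*$ has squared component $\nu_i/(2\theta_i)$ at $\theta_i$ and $\sigma_j^2=m_j/(2\lambda_j)$ at $\lambda_j$. Thus $d_0^TAd_0=1$.

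**Lemma 5 (Successful polynomials are large).** *If $\deg\varphi\le T$, $\varphi(0)=1$ and $\sum_i\nu_i\varphi(\theta_i)^2\le1/5$, then*

$$\int\log|\varphi|\,d\omega\ge\frac n{480a}-4TSe^{-\alpha}.$$

*Proof.* Write $\varphi(\lambda)=\prod_{k\le T}(1-s_k\lambda)$. Replacing $s_k$ by its real part, clipped to $[2,Q]$, does not increase $|\varphi|$ on $[q,1/2]$. We may thus assume that $t_k=\Lambda s_k$ is real and at least $e^{-S}$.

We first show that $\sigma=\sum_k\min(1,t_k)$ is at least $n/40$. Suppose not, and use the variable $y=\lambda/\Lambda$. At most $2\sigma$ factors have $t_k>1/2$. The product of the others is at most $e^{4\sigma}$ in modulus for $|y|\le4$, and at least $e^{-2\sigma}$ on $[0,1]$. By Cauchy's estimate, its Taylor polynomial of degree $\lceil5\sigma\rceil$ has relative error at most $1/3$ on $[0,1]$.

This substitution yields $\chi$ of degree at most $7\sigma+1\le n/4$, with $\chi(0)=1$ and $|\chi|\le\frac43|\varphi|$ on $[0,\Lambda]$. Then (6) gives $1\le20/(9\sqrt5)$, which is false.

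Next, let $U(t)=a\int_1^{e^S}\log|1-ty|\,y^{-a-1}dy$. The same expression over $(0,\infty)$ is a classical Mellin integral, equal to $\pi t^a\cot(\pi a)$. For $e^{-S}\le t\le1$, the part over $(0,1)$ is at most $-at/(1-a)$. The part over $(e^S,\infty)$ is at most $e^{-\alpha}(S+1/a)\le2Se^{-\alpha}$.

Moreover, $\pi\cot(\pi a)+a/(1-a)\ge1/(12a)$ on $(0,1/2]$, and $U$ is increasing for $t\ge1$. Hence

$$U(t_k)\ge\frac{\min(1,t_k)}{12a}-2Se^{-\alpha}.$$

Sum over $k$ and divide by the normalization $1-e^{-\alpha}\in[1/2,1]$. ∎

**Errors that the memory cannot recognize.** At call $k$, set

$$\delta_k^2=\sum_j2\lambda_j\|P_j(p(x_k)-w_k)\|^2,\qquad\varepsilon_k=e^{-b_k}\delta_k/\sqrt Q.$$

The answer $z_k$ is $p(x_k)$ plus, in the range of each $P_j$, a vector of norm $\varepsilon_k\sigma_j$ orthogonal to $P_j(\operatorname{span}(d_0)+V_{k-1})$. Such a vector exists because the multiplicity is $l+2$. Since $A\preceq I/2$,

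$$h_{x_k}(z_k)-F(x_k)\le\kappa\varepsilon_k^2\sum_j\sigma_j^2\le\frac\kappa2e^{-2b_k}\delta_k^2\le\frac\kappa2e^{-2b_k}\|p(x_k)-w_k\|^2,$$

so (2) holds. The errors soon become linearly dependent. The next lemma shows that, for the scheme, they behave as if they were all orthogonal. We write $e_0,\dots,e_T$ for the canonical basis of $\mathbb R^{T+1}$.

**Lemma 6 (Representation of a run).** *All $\varepsilon_k$ are positive. There are a vector $o\in\mathbb R^{T+1}$ and a lower triangular matrix $Y(\lambda)$, with diagonal $(1,\varepsilon_1,\dots,\varepsilon_T)$ and with inverse $X(\lambda)$ affine in $\lambda$, such that the following holds. Set*

$$\|\xi\|_*^2=\sum_jm_j\|Y(\lambda_j)^T\xi\|^2,\qquad\varphi(\lambda)=o^TY(\lambda)e_0 .$$

*Then $\deg\varphi\le T$, $\varphi(0)=1$, $\|e_0\|_*=1$, $\|e_k\|_*^2=\delta_k^2+\varepsilon_k^2$ for $k\ge1$, and*

$$2F(\hat x)/F(x_0)=\|o\|_*^2+\sum_i\nu_i\varphi(\theta_i)^2.\tag{8}$$

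*Proof.* Let $d_k=z_k-w_k$ and $\Phi\xi=\sum_{k\ge0}\xi_kd_k$. We construct the rows of $Y$, starting from $Y^Te_0=e_0$. We also construct subspaces $\mathcal V_k\subset\operatorname{span}(e_1,\dots,e_k)$ with $\Phi\mathcal V_k=V_k$, such that

$$\|P_j\Phi\xi\|=\sigma_j\|Y(\lambda_j)^T\xi\|\qquad\text{for all }j\text{ and all }\xi\in\mathcal C_k\triangleq\mathbb Re_0+\mathcal V_k.\tag{9}$$

This is clear for $k=0$. At step $k$, write $x_k-x^*=\Phi\xi'$ and $w_k-x^*=\Phi\xi''$ with $\xi',\xi''\in e_0+\mathcal V_{k-1}$. Define

$$\zeta_k(\lambda)=(1-\lambda)\xi'-\xi''\in\mathcal C_{k-1},\qquad Y(\lambda)^Te_k=Y(\lambda)^T\zeta_k(\lambda)+\varepsilon_ke_k.$$

We have $P_j(p(x_k)-w_k)=P_j\Phi\zeta_k(\lambda_j)$, so (9) gives $\delta_k^2=\sum_jm_j\|Y(\lambda_j)^T\zeta_k(\lambda_j)\|^2$. This proves the formula for $\|e_k\|_*$. It also gives $\delta_k>0$, because the earlier rows are independent and $e_0^T\zeta_k(\lambda_j)=-\lambda_j\neq0$. Row $k$ of $Y^{-1}$ is $(e_k-\zeta_k(\lambda))^T/\varepsilon_k$, which is affine.

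For $\xi\in\mathcal C_{k-1}$, the vector $P_j\Phi(\xi+te_k)$ is $P_j\Phi(\xi+t\zeta_k(\lambda_j))$ plus an orthogonal vector of norm $|t|\varepsilon_k\sigma_j$. Likewise, $Y(\lambda_j)^T(\xi+te_k)$ is $Y(\lambda_j)^T(\xi+t\zeta_k(\lambda_j))$ plus the orthogonal vector $t\varepsilon_ke_k$. So the identity in (9) extends to $\mathcal C_{k-1}+\mathbb Re_k$. Take for $\mathcal V_k$ the preimage of $V_k$ in $\mathcal V_{k-1}+\mathbb Re_k$.

Finally, write $\hat x-x^*=\Phi o$ with $o\in e_0+\mathcal V_T$. By induction, $Y_{k0}$ has degree at most $k$, and it vanishes at $0$ for $k\ge1$. The answers are exact at $\theta_i$, so the component of $d_k$ there is $Y_{k0}(\theta_i)$ times that of $d_0$. Together with (9), this gives (8). ∎

**Charging oscillations to digits.** A determinant will account for all the accuracies at once. We use the matrix Fejér-Riesz theorem [3]: if $M(w)=M_0+wM_1+\bar wM_1^*$ is positive definite for $|w|=1$, then

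$$M(w)=(I-wZ)^*G\,(I-wZ)$$

on the unit circle, for some $G\succ0$ and some $Z$ of spectral radius less than one.

**Lemma 7 (Total variation of a log-determinant).** *Let $M$ be such an $N\times N$ matrix function, with $M\succeq I$ on the unit circle. Let $w_1,w_2,w_3$ be points of the circle at mutual distance at least $q$. Then the total variation of $\log\det M$ on the circle is at most*

$$4\sum_{j=1}^3\log\det M(w_j)+16N\log(4Q).$$

*Proof.* Let $z_i$ be the eigenvalues of $Z$, so that $\det M(w)=\det G\prod_i|1-wz_i|^2$. The assumption $M\succeq I$ reads $G\succeq(I-wZ)^{-*}(I-wZ)^{-1}$. Averaging over the circle gives

$$G\succeq P\triangleq\sum_{k\ge0}(Z^*)^kZ^k.$$

Since $P-Z^*PZ=I$, the matrix $\tilde Z=P^{1/2}ZP^{-1/2}$ satisfies $I-\tilde Z^*\tilde Z=P^{-1}$. Hadamard's inequality in a Schur basis of $\tilde Z$ yields

$$\prod_i(1-|z_i|^2)\ge\frac1{\det P}\ge\frac1{\det G}.\tag{10}$$

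For each $i$, two of the three numbers $|1-w_jz_i|$ are at least $q/2$, and the third is at least $(1-|z_i|^2)/2$. With (10), this gives

$$\prod_{j=1}^3\det M(w_j)\ge(\det G)^3(\det G)^{-2}(8Q^2)^{-2N}.\tag{11}$$

The total variation of $\log|1-wz_i|^2$ is $4\log\frac{1+|z_i|}{1-|z_i|}\le4\log\frac4{1-|z_i|^2}$. By (10), the sum over $i$ is at most $4\log\det G+4N\log4$. We conclude with (11). ∎

*Proof of Proposition 4.* If $T>Q$, then $\alpha e^{-\alpha}T\ge\sqrt Q\ge r$, so we assume $1\le T\le Q$. Let $B'=B+T\log Q$. By (8), both $\|o\|_*^2$ and $\sum_i\nu_i\varphi(\theta_i)^2$ are at most $1/5$. Define

$$\Gamma=oo^T+\frac1{T+1}\sum_{k=0}^T\frac{e_ke_k^T}{\|e_k\|_*^2},\qquad\Delta(\lambda)=\det\big(I+(1+\lambda^2)Y(\lambda)^T\Gamma Y(\lambda)\big).$$

We use three properties of $\Delta$. First, $\Delta\ge1+e_0^TY^T\Gamma Ye_0\ge1+\varphi^2$ on the real line.

Second, $\Delta$ is small at the eigenvalues. Indeed, $\sum_jm_j\operatorname{tr}(Y^T\Gamma Y)(\lambda_j)=\|o\|_*^2+1\le6/5$. With (7), this gives

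$$\sum_jm_j\log\Delta(\lambda_j)\le2,\qquad\log\Delta(\lambda_j)\le(T+1)\log(1+2Q).\tag{12}$$

Third, $\log\Delta$ has total variation at most $CB'$ on $[0,1/2]$. To see this, put $w=(1+\mathrm i\lambda)/(1-\mathrm i\lambda)$ and

$$M(w)=I+\frac{\Gamma^{-1/2}X(\lambda)^TX(\lambda)\Gamma^{-1/2}}{1+\lambda^2}.$$

As $X$ is affine, $M$ is a trigonometric polynomial of degree one, and $M\succeq I$. Moreover,

$$\Delta(\lambda)=(1+\lambda^2)^{T+1}\,\Pi\,\det M(w),\qquad\Pi\triangleq\det\Gamma\prod_{k=1}^T\varepsilon_k^2.$$

Dropping $oo^T$ from $\Gamma$ and using $\|e_k\|_*^2\le2\delta_k^2$, we get

$$\Pi\ge(T+1)^{-(T+1)}\prod_k\frac{\varepsilon_k^2}{2\delta_k^2}=(T+1)^{-(T+1)}(2Q)^{-T}e^{-2B}\ge e^{-CB'}.$$

The numbers $\delta_k$, which measure the quality of the warm starts, have canceled. By (12), $\log\det M\le CB'$ at the images of $\lambda_1,\lambda_2,\lambda_3$. These images are at least $q$ apart, so Lemma 7 proves the third property.

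We now compare $\log\Delta$ on each interval $[\lambda_{j-1},\lambda_j]$ with its value at $\lambda_j$. The three properties and (7) give

$$2\int\log|\varphi|\,d\omega\le\int\log\Delta\,d\omega\le2+\frac{2\alpha}R\,CB'.$$

Combining this with Lemma 5 and multiplying by $a/2$,

$$\frac n{480}-\frac12\le4\alpha e^{-\alpha}T+\frac{C\alpha^2B'}{RS}.$$

Since $n\ge500$ and $R\ge r/(7l)$, (5) follows. ∎

*Proof of Theorem 2.* We start with the classical bound. Keep only the eigenvalues $\theta_i$, with $n=\min\{r,\lfloor\sqrt Q/3\rfloor\}$ and $\Lambda=4n^2/Q$, and answer exactly. By (6), a run with $T\le n/4$ has $F(\hat x)\ge\frac9{25}F(x_0)$. Hence $B\ge T\ge c\min\{r,\sqrt Q\}$, which suffices if $r<1000\,l$ or $Q<15r^2$.

Otherwise, take $\alpha=S/2$ in (5). Then either $T\ge c\sqrt Q/\log Q$ or $B+T\log Q\ge cr^2/(l\log Q)$. As $T\le B$, the lower bound follows.

For the upper bound with $r\le Q$, apply Proposition 3 with $J=\min\{l-3,r\}$, $s=\lceil5\log_2Q\rceil$ and $\bar\lambda=1$. The work is $O((r+r^2/l)\log^2Q)$.

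For any $r$, we may use Catalyst instead. If each answer satisfies $h_x(z)-F(x)\le\frac{\sqrt q}{2-\sqrt q}\frac\kappa2\|z-x\|^2$, then $k$ steps multiply $f$ by at most $2(1-\sqrt q/2)^k$ [10]. By Proposition 1, $O(\log Q)$ digits from the warm start $x$ ensure this criterion. One initial call gives a point where $f\le2F(x_0)$. Since $F\le f$, the work is $O(\sqrt Q\log Q)$. ∎

## 5 Illustrations and Limitations

**When curvature beats extrapolation.** For $r$ well below $\sqrt Q$, a scheme can improve on Catalyst exactly when $l$ exceeds $r^2/\sqrt Q$, up to logarithmic factors. Take $r=Q^{1/4}$. A memory of size $r$ gives work $\tilde O(Q^{1/4})$. Every variant of QuickeNing in our model with a bounded number of pairs needs $\tilde\Omega(\sqrt Q)$, however its accuracies and warm starts are tuned.

**A sharp exchange rate between vectors and digits.** Consider problems of dimension at most $r$ with $Q\ge r^3$, and schemes that make at most $C_1r$ calls, as exact conjugate gradients would. Choose $\alpha$ in (5) as a large constant depending on $C_1$. Once $r/l$ is large enough, this gives $B=\Omega((r^2/l)\log Q)$. For $l\ge4$, Algorithm 2 with $s=1$ attains this work with $O(r)$ calls. Thus, keeping a linear number of calls requires

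$$(\text{stored vectors})\times(\text{average digits per call})=\Omega(r\log Q),$$

and this order is sufficient, with no logarithmic gap.

**Scope.** The lower bound extends to any problem class that contains our quadratics, whereas Algorithm 2 is analyzed only for quadratics. The bound concerns guarantees derived from (2) alone. A particular method $\mathcal M$ may make more benign errors, and algorithms that use directions outside their stored span are not covered. Finally, memory is counted in real vectors. A floating-point version of Algorithm 2 would need a word length growing with $r/l$, so we offer it as a proof of optimality and have not tested it numerically.

## References

[1] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48:499–523, 1986.

[2] M. Blanchard, J. Zhang, and P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: Center-of-mass is Pareto-optimal. *preprint arXiv:2302.04963*, 2023.

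[3] M. A. Dritschel and J. Rovnyak. The operator Fejér-Riesz theorem. In *A Glimpse at Hilbert Space Operators*. Birkhäuser, 2010.

[4] W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, and G. Villard. Solving sparse rational linear systems. In *International Symposium on Symbolic and Algebraic Computation (ISSAC)*, 2006.

[5] S. Gratton, E. Simon, D. Titley-Peloquin, and Ph. L. Toint. Minimizing convex quadratic with variable precision conjugate gradients. *preprint arXiv:1807.07476*, 2018.

[6] A. Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra and its Applications*, 113:7–63, 1989.

[7] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan. Big-Step-Little-Step: Efficient gradient methods for objectives with multiple scales. *preprint arXiv:2111.03137*, 2021.

[8] A. V. Knyazev and I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM Journal on Matrix Analysis and Applications*, 29(4):1267–1280, 2007.

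[9] H. Lin, J. Mairal, and Z. Harchaoui. QuickeNing: A generic quasi-Newton algorithm for faster gradient-based optimization. 2016.

[10] H. Lin, J. Mairal, and Z. Harchaoui. Catalyst acceleration for first-order convex optimization: from theory to practice. *Journal of Machine Learning Research*, 18(212):1–54, 2018.

[11] H. Lin, J. Mairal, and Z. Harchaoui. An inexact variable metric proximal point algorithm for generic quasi-Newton acceleration. *SIAM Journal on Optimization*, 29(2):1408–1443, 2019.

[12] A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. In *Conference on Learning Theory (COLT)*, 2022.

[13] M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. *preprint arXiv:2607.24827*, 2026.

[14] C. Musco, C. Musco, and A. Sidford. Stability of the Lanczos method for matrix function approximation. In *Symposium on Discrete Algorithms (SODA)*, 2018.

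[15] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] R. Peng and S. Vempala. Solving sparse linear systems faster than matrix multiplication. In *Symposium on Discrete Algorithms (SODA)*, 2021.

[17] A. Rodomanov and Y. Nesterov. New results on superlinear convergence of classical quasi-Newton methods. *preprint arXiv:2004.14866*, 2020.

[18] V. Simoncini and D. B. Szyld. Theory of inexact Krylov subspace methods and applications to scientific computing. *SIAM Journal on Scientific Computing*, 25(2):454–477, 2003.
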